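# Sharp extrapolation thresholds for fast iterative hard thresholding without a support test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing fast iterative hard thresholding algorithm of Wu, Bian and Xue reduces its extrapolation coefficient $\beta_k$ whenever the support of the iterates changes. We ask how much extrapolation is possible when this test is deleted. First, for nonsmooth convex losses, we find the threshold together with its constant. The support always settles if $1-\beta_k$ stays a fixed factor above $(G^2\mu_k/2\lambda L)^{1/4}$, where $\mu_k/L$ is the step size, $\lambda$ is the penalty parameter and $G$ bounds the partial derivatives. For power schedules a fixed factor below this level, the support can change forever, already for the loss $G|x|$. The best rate on the function values among power schedules is exactly $k^{-4/7}$. Second, for smooth losses, we prove that every constant coefficient $\beta\in[1/2,1)$ is admissible, in any dimension, with step size at most $(1-\beta)^3/(12L_f)$. A periodic orbit for a least squares problem in three variables shows that the exponent $3$ is optimal.

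## 1 Introduction

We study the problem
$$
\min\ F(x):=f(x)+\lambda\|x\|_0\qquad\text{s.t.}\quad x\in\mathcal X:=\{x\in\mathbb R^n: l\le x\le u\},\tag{1.1}
$$
where $\lambda>0$, $l\le0\le u$, $l<u$, and the bounds may be infinite. The loss $f$ is convex and may be nonsmooth. Sparse least squares and sparse least absolute deviation regression are the standard examples.

For smooth $f$, the iterative hard thresholding (IHT) algorithm changes its support finitely often and converges to a local minimizer [6, 11]. Extrapolation complicates this argument, because the penalty is not convex. General inertial methods for nonconvex penalties keep the inertial coefficient below $1/2$ [7, 12], as does the dry friction method of [15]. Wu and Bian [13] need $\sup_k\beta_k\le\sqrt2/2$; see the discussion in [14]. Larger coefficients have been reached by modifying the iteration. Li and Lin [10] compare function values, Zhang and Zhang [18] extrapolate on the current support and test a gradient, and Yang and Yu [16] project onto the support.

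For nonsmooth $f$, Bian and Chen [4] applied a smoothing proximal gradient method to an exact relaxation of (1.1). Its rate is $o(k^{-\tau})$ for every $\tau<1/2$, and an extrapolated variant is analyzed in [17]. Wu, Bian and Xue [14] treated (1.1) directly with the smoothing fast iterative hard thresholding (SFIHT) algorithm; see also [5]. It allows $\sup_k\beta_k=1$ and has rate $O(\ln k/k)$. The device behind this is its Step 3, which compares three consecutive supports and, if they differ, recomputes the step with a coefficient below $1/2$.

It is natural to ask what this test is worth. Can $\beta_k$ tend to $1$ without it, how fast, and what rate results? We know of no earlier result that answers these questions, or that covers coefficients above $\sqrt2/2$ for the unmodified iteration with a general convex loss. We prove the following.

- For nonsmooth losses, the critical value of $1-\beta_k$ is $(G^2\mu_k/2\lambda L)^{1/4}$, constant included (Theorems 2.1 and 2.2).
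- Without the test, the rate $O(k^{-4/7})$ is attainable, and no power schedule guarantees $o(k^{-4/7})$ (Theorems 2.3 and 2.4). So extrapolation alone improves the exponent from $1/2$ to $4/7$, and the remaining gain in [14] is due to the test.
- For smooth losses and constant $\beta$ near $1$, the largest admissible step size is of order $(1-\beta)^3/L_f$ (Theorems 3.1 and 3.2).

The mechanism is as follows. Let $\theta$ be the threshold and $g$ the size of a gradient step. Setting a coordinate to zero moves it by about $\theta$. The next extrapolation repeats this move and throws the coordinate to the other side of zero. It survives there if its speed of approach was more than about $(1-\beta)\theta$. That speed is at most $g/(1-\beta)$, so the transition occurs at $(1-\beta)^2=g/\theta$.

For convex penalties, the effect of inertia on identification is studied in [2]. Cycles were used to delimit the heavy ball method in [8, 9], and Lemma 3.1 below is a dissipation inequality in the spirit of [9]. That vanishing steps stop new coordinates from entering was observed, without momentum, in [19].

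**Contents.** Section 2 treats nonsmooth losses and Section 3 treats smooth ones. Section 4 lists what remains open.

**Notations.** We write $I(x)=\{i:x_i=0\}$ and $\mathcal X_J=\{x\in\mathcal X:x_i=0\ \forall i\in J\}$, and $P_\Omega$ is the projection onto $\Omega$. The support of $\{x^k\}$ *settles* if $I(x^k)$ is eventually constant. The relation $a_k\sim b_k$ means $a_k/b_k\to1$, and $a_k\asymp b_k$ means that the ratio lies between positive constants. The letters $c,C$ denote positive constants that may change from line to line.

## 2 The algorithm and its convergence analysis

### 2.1 Smoothing functions

Fix $G,L,\mu_0>0$. We use the smoothing framework of [4, 14], with conditions imposed on all of $\mathbb R^n$ because extrapolated points may leave $\mathcal X$.

**Definition 2.1.** Problem (1.1), together with $\tilde f:\mathbb R^n\times(0,\mu_0]\to\mathbb R$, is *admissible* if $f$ is convex and level bounded on $\mathcal X$ and the following hold.

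(i) $\tilde f(\cdot,\mu)$ is convex and its gradient is $L_{\tilde f}/\mu$-Lipschitz, with $L_{\tilde f}<L$.

(ii) $\tilde f(x,\mu)\to f(x)$ as $\mu\downarrow0$, and $|\tilde f(x,\mu)-\tilde f(x,\mu')|\le\kappa|\mu-\mu'|$ for some $\kappa$.

(iii) $\|\nabla\tilde f(x,\mu)\|_\infty\le G$.

Condition (iii) is the analogue of Lipschitz continuity of $f$. For the Huber smoothing of $\|Ax-b\|_1$, one can take $G$ to be the largest $\ell_1$ norm of a column of $A$. For the loss $G|x|$ on $\mathbb R$ we use
$$
\varphi(x,\mu)=\begin{cases}Lx^2/(4\mu),&|x|\le2G\mu/L,\\ G|x|-G^2\mu/L,&\text{otherwise.}\end{cases}\tag{2.1}
$$
Every minimizer of $f$ on a set $\mathcal X_J$ is a local minimizer of (1.1), since a nearby point with a larger support pays at least $\lambda$ more in penalty.

### 2.2 The SFIHT algorithm without the support test

Let $\sigma\in(0,2)$ and put
$$
\mu_k=\frac{\mu_0}{(k+1)^\sigma},\qquad s_k=\frac{\mu_k}L,\qquad\theta_k=\sqrt{2\lambda s_k},\qquad g_k=Gs_k .
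$$

> **Algorithm 1.** Take $x^1=x^0\in\mathcal X$ and a sequence $\beta_k\in[0,1)$. For $k\ge1$, compute
> $$d^k=x^k-x^{k-1},\qquad y^k=x^k+\beta_kd^k,\qquad z^k=y^k-s_k\nabla\tilde f(y^k,\mu_k),$$
> $$x^{k+1}\in\arg\min_{x\in\mathcal X}\ \|x-z^k\|^2+\theta_k^2\|x\|_0 .$$

Ties may be broken arbitrarily. The subproblem is separable, and $x_i^{k+1}$ is either $0$ or $P_{[l_i,u_i]}(z_i^k)$. Comparing these two candidates gives
$$
|z_i^k|<\theta_k\ \Rightarrow\ x_i^{k+1}=0,\qquad\quad\min\{z_i^k,u_i\}>\theta_k\ \Rightarrow\ x_i^{k+1}=\min\{z_i^k,u_i\},\tag{2.2}
$$
and symmetrically for negative values. Define
$$
\varepsilon_k=1-\beta_k,\qquad\varepsilon_k^*=\sqrt{\frac{g_k}{\theta_k}}=\Big(\frac{G^2\mu_k}{2\lambda L}\Big)^{1/4},\qquad\chi=\liminf_{k\to\infty}\frac{\varepsilon_k}{\varepsilon_k^*}.
$$

**Definition 2.2.** The parameters form a *power schedule* if
$$
\varepsilon_k\sim ak^{-\tau},\quad\text{where }0\le\tau\le1,\ a>0,\text{ and }a>1\text{ if }\tau=1,\tag{2.3}
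$$
and if $r:=1+\tau-\sigma>0$.

For $\tau=1$, the condition $r>0$ is the condition $\sigma<2$ of [14]. For a power schedule, $\chi$ is a limit in $[0,\infty]$.

### 2.3 Convergence analysis

Let $\Pi(t,j)=\beta_t\cdots\beta_{j-1}$, with $\Pi(t,t)=1$, and set
$$
V_1=0,\qquad V_{k+1}=\beta_kV_k+g_k,\qquad T_k=\sum_{j>k}\Pi(k+1,j).
$$
Thus $V_k$ bounds the speed that gradient steps alone can produce. The sequence $T_k$ is that of Attouch and Cabot [1], and it satisfies $T_{k-1}=1+\beta_kT_k$.

**Lemma 2.1.** Assume (2.3).

(i) $V_{k+1}\sim k^\tau g_k/a'$, where $a'=a$ if $\tau<1$ and $a'=a+1-\sigma$ if $\tau=1$.

(ii) $T_k\sim k^\tau/a''$, where $a''=a$ if $\tau<1$ and $a''=a-1$ if $\tau=1$.

(iii) Let $\tau>0$ and fix $C>1$. Uniformly for large $t$ and $t<j\le Ct$,
$$
\sum_{i=t+1}^j\Pi(t,i)\asymp\min\{j-t,t^\tau\}\asymp\sum_{i=t+1}^j\Pi(i,j).
$$

*Proof.* (i) The numbers $v_k=V_{k+1}/(k^\tau g_k)-1/a'$ satisfy
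$$v_k=\big(1-(a'+o(1))k^{-\tau}\big)v_{k-1}+o(k^{-\tau}),$$
with a nonnegative first factor. Since $\sum k^{-\tau}=\infty$, we get $v_k\to0$.

(ii) We have $j^\tau\Pi(k+1,j+1)\to0$ as $j\to\infty$. Telescoping therefore gives
$$\sum_{j>k}\Pi(k+1,j)\big[(j-1)^\tau-\beta_jj^\tau\big]=k^\tau,$$
and the bracket tends to $a''$.

(iii) On $[t,Ct]$ we have $\varepsilon_i\asymp t^{-\tau}$. Compare both sums with geometric sums. ∎

#### 2.3.1 A sufficient condition for the support to settle

Thresholding can give a coordinate a speed far above $V_k$. For a nonzero coordinate, however, the excess is always directed away from zero.

**Lemma 2.2.** If $x_i^k>0$, then $d_i^k\ge-V_k$ and $z_i^k\ge x_i^k-V_{k+1}$. The symmetric statement holds if $x_i^k<0$.

*Proof.* The first inequality implies the second by Definition 2.1(iii), and it holds for $k=1$. Assume it at $k$ and let $x_i^{k+1}>0$. If $x_i^k\le0$, then $d_i^{k+1}>0$. Otherwise $x_i^{k+1}=\min\{z_i^k,u_i\}\ge x_i^k-V_{k+1}$. ∎

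**Theorem 2.1.** Let $\{\beta_k\}\subset[0,1)$ be any sequence with $\chi>1$. There is an index $K$, independent of $f$, $\tilde f$ and $x^0$, such that for every admissible problem
$$I(x^k)\subseteq I(x^{k+1})\qquad\text{for all }k\ge K.$$
In particular, the support changes at most $n$ times after iteration $K$.

*Proof.* Take $1<c<\chi$, so that $\beta_k\le1-c\varepsilon_k^*$ for large $k$. The number $V_{k+1}$ is monotone in the coefficients. Applying Lemma 2.1(i) to a sequence of larger coefficients that eventually equals $1-c\varepsilon_k^*$, we obtain
$$V_{k+1}\le(1+o(1))\frac{g_k}{c\varepsilon_k^*}=(1+o(1))\frac{\varepsilon_k^*\theta_k}c .$$
Also $\theta_{k-1}/\theta_k=1+O(1/k)=1+o(\varepsilon_k^*)$. Hence, for all $k$ from some $K\ge2$ on,
$$
\beta_k\theta_{k-1}+V_{k+1}\le\theta_k\big[1-(c-c^{-1}-o(1))\varepsilon_k^*\big]<\theta_k .\tag{2.4}
$$
Enlarge $K$ so that $\theta_{K-1}$ is smaller than every nonzero $|l_i|$ and $u_i$.

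Let $k\ge K$ and $x_i^k=0$. If $x_i^{k-1}>0$, then (2.2) forces $z_i^{k-1}\le\theta_{k-1}$, and Lemma 2.2 gives $|d_i^k|=x_i^{k-1}\le\theta_{k-1}+V_k$. The same bound on $|d_i^k|$ holds if $x_i^{k-1}\le0$. Therefore
$$|z_i^k|\le\beta_k(\theta_{k-1}+V_k)+g_k=\beta_k\theta_{k-1}+V_{k+1}<\theta_k$$
by (2.4), and $x_i^{k+1}=0$. ∎

#### 2.3.2 Sharpness of the condition

**Theorem 2.2.** Consider a power schedule with $\chi<1$, and let $\mathcal X=\mathbb R$, $f(x)=G|x|$ and $\tilde f=\varphi$. There is an initial point for which no tie occurs, $x^k=0$ infinitely often, and $x^k\ne0$ infinitely often. In particular, $F(x^k)$ has no limit.

*Proof.* Since $\chi<1$, we have $\tau\ge\sigma/4>0$, and so $\beta_k\to1$. Call $\{X_j\}$ a *free orbit* if $D_j=X_j-X_{j-1}$ satisfies $D_{j+1}=\beta_jD_j-g_j$. If $(x^{j-1},x^j)=(X_{j-1},X_j)$ and $X_{j+1}\ge g_j$, then $y^j\ge2g_j$, and (2.1) gives $z^j=X_{j+1}$. Put
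$$\mathcal A_t=\{p:\ \beta_tp-g_t>\theta_t,\ \ p\le\theta_{t-1}+V_t\}.$$
A *flight* is a free orbit with $X_t=0$ and $D_t=p\in\mathcal A_t$. We shall chain infinitely many flights. Below, $t$ is large and all estimates are uniform in $p\in\mathcal A_t$.

*Step 1: duration of a flight.* Let
$$A_j=\sum_{i=t+1}^j\Pi(t,i),\qquad U_j=\sum_{i=t+1}^jg_{i-1}\Pi(i,j)\le V_j .$$
Then $D_j=p\,\Pi(t,j)-U_j$ and $X_j=pA_j-\sum_{i=t+1}^jU_i$.

By Lemma 2.1(i) and (ii), $p=O(t^{1-\sigma})$ and $pA_j=O(t^r)$. By Lemma 2.1(iii), applied on $[i/2,i]$, we have $U_i\ge ci^{r-1}$ for $i\ge2t$. As $r>0$, there is a constant $C_1$ such that $X_j\le0$ for some $j\in(t,C_1t]$. Lemma 2.1(iii) also gives a constant $M$ such that
$$
-D_j\le U_j\le\tfrac12Mg_tA_j\qquad(t<j\le C_1t+1).\tag{2.5}
$$

*Step 2: speed of return.* Choose $\delta>0$ with $(1+\delta)\chi^2<1-\delta$, and define the decreasing sequence
$$\nu_j=(1+\delta)aj^{-\tau}\theta_j+(2M+3)g_j .$$
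For large $j$,
$$
\varepsilon_j\nu_{j-1}\le(1-\delta)g_j,\qquad\nu_j^2=O(g_j\theta_j),\qquad\theta_{j-1}-\theta_j\le g_j,\tag{2.6}
$$
where the last inequality uses $\sigma<2$. Call $j$ *fast* if $-D_j\ge\nu_{j-1}$. By (2.6), the successor of a fast index is fast, and $-D_{j+1}\ge-D_j+\delta g_j$ if $j$ is not fast.

Let $j_0$ be the first index of the flight with $D_{j_0}\le0$, and $j_1$ the first fast index. Since $\nu_j/g_j=O(j^{\sigma/4})=o(j)$, we get $j_1-j_0=O(\nu_{j_0}/g_{j_0})$. Hence
$$X_{j_0-1}-X_{j_1-1}=O(\nu_{j_0}^2/g_{j_0})=O(\theta_t).$$
On the other hand, $D_{t+1}>\theta_t$, $\beta_j\to1$ and $g_t=o(\theta_t)$. So $D_{t+i}\ge(1-o(1))\theta_t$ for every fixed $i\ge1$, and the maximal height satisfies $X_{j_0-1}/\theta_t\to\infty$. It follows that $X_j>\theta_t$ for $t<j<j_1$. From $j_1$ on, $X_j-\theta_{j-1}$ decreases by (2.6). We have proved:

$(*)$ If $j>t$ and $X_j\le\theta_{j-1}$, then every $i\ge j$ is fast and satisfies $X_i\le\theta_{i-1}$.

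*Step 3: landing.* Let $W_j=[\theta_j-(2M+1)g_j,\ \theta_j-g_j]$, which lies in $[g_j,\theta_j)$ for large $j$. Suppose that $X_{j+1}\in W_j$ for some $j>t$. Then $j+1$ is fast, so
$$
\big(1+(1+\delta)aj^{-\tau}\big)\theta_j+2g_j\le X_j\le\theta_j+V_{j+1}.
$$
This implies $X_j\in\mathcal A_{j+1}$ and $X_j>\theta_{j-1}$. By $(*)$, $X_i>\theta_{i-1}$ for all $t<i\le j$.

The algorithm therefore follows the free orbit up to index $j$, and then produces $x^{j+1}=0$ with $-d^{j+1}=X_j\in\mathcal A_{j+1}$. No tie occurs. Up to the symmetry $x\mapsto-x$, a new flight starts at time $j+1$.

*Step 4: an interval of speeds reproduces itself.* Call $[p_0,p_1]\subset\mathcal A_t$ *wide at time $t$* if $p_1-p_0\ge Mg_t$. Given such an interval, let $j>t$ be the first index with $X_j(p_0)\le\theta_{j-1}$. Then $t+2\le j\le C_1t$. By $(*)$ and (2.6),
$$X_{j+1}(p_0)\le\theta_{j-1}-\nu_j<\min W_j .$$
Applying (2.5) at $j$ and $j+1$ gives
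$$X_{j+1}(p_1)\ge X_{j+1}(p_0)+Mg_tA_{j+1}\ge X_{j-1}(p_0)>\theta_j .$$
So the affine map $p\mapsto X_{j+1}(p)$ sends a compact subinterval onto $W_j$. The image of this subinterval under $p\mapsto X_j(p)$ has length $2Mg_jA_j/A_{j+1}\ge Mg_j$. By Step 3, it is wide at time $j+1$.

*Step 5: starting from rest.* The free orbit with $X_0=X_1=q$ has $D_j=-V_j$. By Lemma 2.1(i) and (2.6), all large indices are fast. So for large $q$ the orbit has property $(*)$ with $t=1$, and it stays above $\max\{\theta_1,g_1\}$ for any prescribed initial period.

Since $\sum V_j=\infty$, the values of $q$ with $X_{j+1}\in W_j$ tend to infinity with $j$. For large $j$, Step 3 applies to them, and they produce an interval of speeds that is wide at time $j+1$. Repeating Step 4 gives nested nonempty compact intervals of initial points. Any point of their intersection has the required properties. ∎

**Remark 2.1.** These theorems apply to both extrapolation rules of [14].

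The first rule takes $\sigma\in[\frac12,1]$ and $\beta_k^2\le(1-\frac12k^{\sigma-1})\mu_k/\mu_{k-1}$. Its largest choice has $\tau=1-\sigma$. If $\sigma>4/5$, the support settles without the test for every choice; this includes the value $\sigma=0.95$ of [14, Example 4.1]. If $\sigma<4/5$, the test cannot be deleted for the largest choice.

The second rule is $\beta_k=(t_{k-1}-1)/t_k$, where $(t_k^2-t_k)\mu_k=t_{k-1}^2\mu_{k-1}$. The increments of $t_k\sqrt{\mu_k}$ are asymptotic to $\sqrt{\mu_k}/2$. Hence $t_k\sim k/(2-\sigma)$ and $\varepsilon_k\sim(3-\sigma)/k$. Here $\chi=0$, and the test cannot be deleted for any $\sigma\in(0,2)$.

#### 2.3.3 The optimal rate on function values

**Theorem 2.3.** Consider a power schedule with $\chi>1$ and an admissible problem, and let $J$ be the final value of $I(x^k)$. Then $\{x^k\}$ is bounded, its accumulation points are local minimizers of (1.1), $F(x^k)$ has a limit $F_\infty$, and for large $k$
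$$0\le F(x^k)-F_\infty=f(x^k)-\min_{\mathcal X_J}f=O\big(k^{-\min\{\sigma,r\}}\big).$$
In particular, the choice $\sigma=4/7$ and $\beta_k=\max\{0,1-c\varepsilon_k^*\}$ with $c>1$ gives the rate $O(k^{-4/7})$.

*Proof.* Here $\tau\le\sigma/4<1$. Throughout, $k$ is large, so that $x^{k+1}=P_{\mathcal X_J}(z^k)$. Put $f_k=\tilde f(\cdot,\mu_k)+\kappa\mu_k$. Then $f\le f_k\le f_{k-1}$ and $f_k\le f+2\kappa\mu_k$. The proximal gradient inequality [3, Lemma 2.3] states that
$$
f_k(x^{k+1})+\frac{\|x^{k+1}-x\|^2}{2s_k}\le f_k(x)+\frac{\|y^k-x\|^2}{2s_k}\qquad(x\in\mathcal X_J).\tag{2.7}
$$
Let $x^*$ minimize $f$ on $\mathcal X_J$, and define
$$\Delta_k=f_{k-1}(x^k)-f(x^*),\qquad B_k=\frac{\|d^k\|^2}{2s_{k-1}},\qquad H_k=\Delta_k+B_k .$$
Take $x=x^k$ in (2.7). Since $\beta_k^2s_{k-1}/s_k\le1-\varepsilon_k/2$, we get
$$
H_{k+1}\le H_k-\tfrac12\varepsilon_kB_k .\tag{2.8}
$$
As $0\le f(x^k)-f(x^*)\le H_k$, the iterates are bounded.

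Next let $w^k=T_{k-1}d^k+x^{k-1}-x^*$ and $\mathcal E_k=s_{k-1}T_{k-1}^2\Delta_k+\frac12\|w^k\|^2$. For $x=(1-1/T_k)x^k+x^*/T_k$ we have $T_k(y^k-x)=w^k$ and $T_k(x^{k+1}-x)=w^{k+1}$. So (2.7) and convexity give
$$
\mathcal E_{k+1}\le\mathcal E_k-\big[s_{k-1}T_{k-1}^2-s_kT_k(T_k-1)\big]\Delta_k+2\kappa\mu_ks_kT_k .\tag{2.9}
$$
By Lemma 2.1(ii), $T_{k-1}-T_k=1-\varepsilon_kT_k\to0$, so the bracket is at least $s_kT_k/2$. Boundedness of the iterates gives $\mathcal E_k\le C+2s_{k-1}T_{k-1}^2H_k$. Summing (2.8) and (2.9) from $k$ to $2k$, we obtain
$$
\sum_{j=k}^{2k}B_j\le Ck^\tau H_k,\qquad\sum_{j=k}^{2k}\Delta_j\le C\big(k^{\sigma-\tau}+k^{1-\sigma}+k^\tau H_k\big).
$$
Let $\alpha=\min\{\sigma,r\}$. Since $H_j$ is nonincreasing,
$$(2k)^\alpha H_{2k}\le C+Ck^{\tau-1}\,k^\alpha H_k\le C+\tfrac12k^\alpha H_k .$$
Thus $k^\alpha H_k$ is bounded along the powers of two, and by monotonicity along all $k$. This proves the rate and shows that accumulation points minimize $f$ on $\mathcal X_J$. The last schedule in the statement has $\tau=1/7$ and $r=4/7$. ∎

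**Theorem 2.4.** For every power schedule there are an admissible problem on $\mathcal X=\mathbb R$ and an initial point for which one of the following holds.

(a) The support does not settle and $F(x^k)$ has no limit.

(b) All iterates are nonzero and $f(x^k)-\min f$ is not $o(k^{-4/7})$.

*Proof.* If $\chi<1$, Theorem 2.2 gives (a). So assume $\chi\ge1$, which implies $\tau\le\sigma/4$.

*Case 1: $\sigma\le4/7$.* Let $f(x)=\frac G2|x|+\frac G4x$ and $\tilde f=\frac12\varphi+\frac G4x$. Run the recursion $x^{k+1}=z^k$ from $0$, without thresholding. It is bounded by (2.8).

If $f(x^k)=o(\mu_k)$, then $x^k$ and $y^k$ are $o(\mu_k)$. But then $x^{k+1}-y^k=-s_k(G/4+o(1))$, a contradiction. So $f(x^k)$ is not $o(k^{-4/7})$. Now translate the loss and the orbit so that the orbit lies above $\theta_1$. It becomes an orbit of Algorithm 1, and (b) holds.

*Case 2: $\sigma>4/7$.* Now $r\le1-3\sigma/4<4/7$. Choose $b>r$ with $2b-r<4/7$. For a large integer $k_0$, let
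$$\gamma_k=G\min\{1,(k_0/k)^b\},\qquad d^1=0,\qquad d^{k+1}=\beta_kd^k-s_k\gamma_k .$$
Then $\sum|d^k|=\sum s_k\gamma_kT_k<\infty$. Choose $x^1$ so that the sequence $x^k$ with these increments decreases to a limit $x^\infty>\theta_1$. Since $\gamma_k$ is nonincreasing, the extrapolated points satisfy
$$y^k-y^{k+1}=s_k\gamma_k+\beta_{k+1}|d^{k+1}|\ge\gamma_kV_{k+2}/G\ge c\gamma_kk^{r-1},$$
with $c$ independent of $k_0$.

Define $f'$ by linear interpolation of the values $f'(y^k)=\gamma_k$. Let it equal $G$ beyond $y^1$ and be odd about $x^\infty$. Its slopes are nonnegative and $O(k_0^{-r})$. So for large $k_0$ the choice $\tilde f=f$ is admissible, and $\{x^k\}$ is an orbit of Algorithm 1. Since $x^k\ge y^k$,
$$f(x^k)-\min f\ge\sum_{j\ge k}\gamma_{j+1}(y^j-y^{j+1})\ge ck^{r-2b},$$
which gives (b). ∎

## 3 The case of a smooth loss function

In this section $\mathcal X=\mathbb R^n$ and $\nabla f$ is $L_f$-Lipschitz. Let $\theta=\sqrt{2\lambda/L}$. The operator $\mathcal H_\theta$ keeps the entries of modulus above $\theta$, sets those of modulus below $\theta$ to zero, and allows either choice at equality.

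> **Algorithm 2.** Take $x^1=x^0$ and $\beta=1-\varepsilon\in[\frac12,1)$. For $k\ge1$, compute
> $$y^k=x^k+\beta d^k,\qquad z^k=y^k-\nabla f(y^k)/L,\qquad x^{k+1}\in\mathcal H_\theta(z^k).$$

Gradient steps need no longer be small compared with $\theta$, so the proof of Theorem 2.1 does not apply. We replace it by an inequality for a single coordinate driven by an arbitrary force.

**Lemma 3.1.** Let $\{q_k\}$ be any real sequence. Suppose that $x_1=x_0$, $d_k=x_k-x_{k-1}$ and $x_{k+1}\in\mathcal H_\theta(x_k+\beta d_k+q_k)$. Let $h_1$ be arbitrary, $h_{k+1}=\beta h_k+q_k$ and $\eta_k=h_k-h_{k-1}$. Then there is a constant $C$ such that, for all $N$,
$$
\sum_{k=1}^Nh_kd_k\ge\frac\varepsilon5\sum_{k=1}^Nd_k^2-\frac5{4\varepsilon^3}\sum_{k=2}^N\eta_k^2-C .\tag{3.1}
$$

*Proof.* Call $t$ a *break* if $t=1$, $x_t=0$ or $x_tx_{t-1}<0$. Split $\{1,\dots,N\}$ into segments $S=\{t,\dots,t+T-1\}$, each beginning at a break and containing no other. Let $S^-$ be the preceding segment, and put
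$$p=d_t,\qquad E_S=\sum_{t<k\le\min\{t+T,N\}}\eta_k^2 .$$

*Step 1: inside a segment.* Whenever $x_{k+1}\ne0$, we have $d_{k+1}-h_{k+1}=\beta(d_k-h_k)$. For $0\le i<T$, put $\alpha_i=h_{t+i}-h_t$ and $\xi_i=h_{t+i}-\beta^ih_t$. Then
$$d_{t+i}=\xi_i+\beta^ip,\qquad h_{t+i}d_{t+i}=\xi_i^2+\beta^i(h_t\xi_i+p\alpha_i+ph_t).$$
We use the bounds
$$h_t\xi_i=(1-\beta^i)h_t^2+h_t\alpha_i\ge-\frac{\alpha_i^2}{4\varepsilon},\qquad p\alpha_i\ge-\frac\varepsilon4p^2-\frac{\alpha_i^2}\varepsilon,\qquad\alpha_i^2\le iE_S .$$
Since $\sum_ii\beta^i\le\beta/\varepsilon^2$, they give
$$
\sum_{k\in S}h_kd_k\ge\sum_{i<T}\xi_i^2+\Big(ph_t-\frac\varepsilon4p^2\Big)\sum_{i<T}\beta^i-\frac{5\beta}{4\varepsilon^3}E_S .\tag{3.2}
$$

*Step 2: the start of a segment.* Call $S$ *stopped* if $p\ne0$, $x_t=0$, and either $T=1$ or $px_{t+1}<0$. Let $\iota_S=1$ if $S$ is stopped and $\iota_S=0$ otherwise. We claim that, for all segments but at most one,
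$$
ph_t\ge\frac\varepsilon2p^2-\frac{E_S}\varepsilon-\frac{E_{S^-}}{4\varepsilon}-\frac\varepsilon2\theta^2\iota_S .\tag{3.3}
$$
This is trivial if $p=0$. By symmetry let $p>0$, so that $x_{t-1}<0$. Let $j\ge1$ be the least index such that $x_j,\dots,x_{t-1}$ are all negative. The exceptional segment is the one with $j=1$.

For $j\ge2$ we have $d_j\le-\theta$. Put $v=\beta d_{t-1}+q_{t-1}$, the increment before thresholding. Then $|p-v|\le\theta$ and
$$w:=v-h_t=\beta^{t-j}(d_j-h_j).$$
If $w>0$, then
$$h_t-h_j=v-d_j+(\beta^{-(t-j)}-1)w\ge p+(t-j)\varepsilon w,$$
and hence $4(t-j)\varepsilon pw\le(h_t-h_j)^2\le(t-j)E_{S^-}$. So, for either sign of $w$,
$$
ph_t\ge pv-\frac{E_{S^-}}{4\varepsilon}.\tag{3.4}
$$

If $x_t>0$, then $v=p$ and (3.3) follows. If $S$ is stopped, then $p\ge\theta$ and $pv\ge p(p-\theta)\ge\frac\varepsilon2(p^2-\theta^2)$, so (3.3) follows again.

In the remaining case, $x_t=0$, $T\ge2$ and
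$$x_{t+1}=\beta p+\varepsilon h_t+\eta_{t+1}\ge\theta\ge p-v .$$
Thus $v+\varepsilon h_t\ge\varepsilon p-\eta_{t+1}$, and (3.4) yields
$$(1+\varepsilon)ph_t\ge\varepsilon p^2-p\eta_{t+1}-\frac{E_{S^-}}{4\varepsilon}\ge\frac{3\varepsilon}4p^2-\frac{E_S}\varepsilon-\frac{E_{S^-}}{4\varepsilon}.$$
Since $\varepsilon\le1/2$, this proves (3.3).

*Step 3: stopped segments.* Let $t<t'$ be the starting points of two consecutive stopped segments. As $x_{t'-1}\ne0$, there is a first $k\ge t$ with $x_{k+1}\ne0$, and $k+1<t'$. The segment starting at $k$ has $\xi_1=q_k$.

If $k>t$, then $d_k=0$ and $|q_k|=|x_{k+1}|\ge\theta$. If $k=t$, then $px_{t+1}<0$ and $|q_k|=|x_{t+1}-\beta p|\ge\theta$. Different $t$ give different $k$, so
$$\theta^2\sum_S\iota_S\le\theta^2+\sum_S\sum_i\xi_i^2 .$$

*Step 4: summation.* Insert (3.3) into (3.2), use $\sum\beta^i\le1/\varepsilon$ on the negative terms, and sum over $S$. The exceptional segment costs a constant independent of $N$. By Step 3 and $\beta+\varepsilon=1$,
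$$\sum_{k\le N}h_kd_k\ge\sum_S\sum_i\Big(\frac12\xi_i^2+\frac\varepsilon4\beta^ip^2\Big)-\frac5{4\varepsilon^3}\sum_SE_S-C .$$
Finally, the Cauchy–Schwarz inequality gives $d_{t+i}^2\le(2+4/\varepsilon)(\frac12\xi_i^2+\frac\varepsilon4\beta^ip^2)$, and $2+4/\varepsilon\le5/\varepsilon$. ∎

**Theorem 3.1.** Let $f$ be bounded below, not necessarily convex, and let $L_f/L\le(1-\beta)^3/12$. Then $\sum_k\|d^k\|^2<\infty$ and the support settles. If $f$ is also convex and level bounded, then $\{x^k\}$ converges to a local minimizer of (1.1) whose nonzero entries have modulus at least $\theta$.

*Proof.* Put $\rho=L_f/L$, and set $x^k=y^k=x^1$ for $k\le1$. Define
$$q^k=-\nabla f(y^k)/L,\qquad h^{k+1}=\sum_{j\ge0}\beta^jq^{k-j}.$$
For a sequence of vectors write $[v^k]=(\sum_{k\le N}\|v^k\|^2)^{1/2}$, and let $D=[d^k]$. We have $[y^k-y^{k-1}]\le3D$ and $[y^{k-j}-x^k]\le(j+\beta)D$. The triangle inequality therefore gives
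$$
[h^k-h^{k-1}]\le\frac{3\rho}\varepsilon D,\qquad\big[\varepsilon h^{k+1}+\nabla f(x^k)/L\big]\le\rho\Big(\frac\beta\varepsilon+\beta\Big)D .\tag{3.5}
$$
Sum the inequality $f(x^{k+1})\le f(x^k)+\langle\nabla f(x^k),d^{k+1}\rangle+\frac{L_f}2\|d^{k+1}\|^2$ over $k<N$. With the second bound in (3.5), this yields
$$\varepsilon\sum_{k\le N}\langle h^k,d^k\rangle\le\frac{f(x^1)-\inf f}L+\rho\Big(\frac\beta\varepsilon+\beta+\frac12\Big)D^2\le C+\frac{5\rho}{4\varepsilon}D^2 .$$
Now apply Lemma 3.1 to each coordinate and use the first bound in (3.5). We obtain
$$\Big(\frac\varepsilon5-\frac{45\rho^2}{4\varepsilon^5}-\frac{5\rho}{4\varepsilon^2}\Big)D^2\le C,$$
with $C$ independent of $N$. The factor on the left is at least $(\frac15-\frac5{64}-\frac5{48})\varepsilon>0$. Hence $\sum\|d^k\|^2<\infty$. Every change of support after the first step has $\|d^k\|\ge\theta$, so $I(x^k)=J$ for all large $k$.

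Suppose that $f$ is convex and level bounded. Then (2.9) holds with $f_k=f$, $\kappa=0$, $s_k=1/L$ and $T_k=1/\varepsilon$. So $\Delta_k\to0$, and $\mathcal E_k$ converges for every minimizer $x^*$ of $f$ on $\mathcal X_J$. Since $d^k\to0$, the distance $\|x^k-x^*\|$ converges too. Taking for $x^*$ an accumulation point gives $x^k\to x^*$. The lower bound on the nonzero entries passes to the limit. ∎

**Theorem 3.2.** For every $\beta$ sufficiently close to $1$ and all $\lambda,L>0$, there is an invertible $A\in\mathbb R^{3\times3}$ with the following properties. The loss $f(x)=\frac12\|Ax\|^2$ has $L_f/L\le60(1-\beta)^3$. For some $x^1=x^0$, the iterates of Algorithm 2 meet no tie, change support infinitely often, and approach a nonconstant periodic orbit.

*Proof.* All estimates refer to $\varepsilon\to0$. Scaling $x$ scales the threshold and leaves $A$ unchanged, so we may assume $\theta=1+0.02\varepsilon$.

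*Step 1: the matrix.* Let $m=\lfloor1/(32\varepsilon^2)\rfloor$ and $\gamma\in[\frac17,\frac15]$. Let $P$ be the orthogonal projector onto $\mathbf 1=(1,1,1)$, and put
$$Z=3^{-1/m}(\mathrm{Id}-P)+\gamma^{1/m}P .$$
For each eigenvalue $\zeta$ of $Z$, define
$$\rho=\frac{(1-\zeta)(\zeta-\beta)}{(1+\beta)\zeta-\beta},\qquad\omega=\frac{\beta\zeta}{(1+\beta)\zeta-\beta}=\beta+O(\varepsilon^2).$$
Then $\zeta$ and $\omega$ are the roots of $t^2=(1-\rho)((1+\beta)t-\beta)$. Let $\Lambda$ and $\Omega$ be the matrices with the eigenspaces of $Z$ and the eigenvalues $\rho$ and $\omega$, respectively. Take $A=(L\Lambda)^{1/2}$. The solutions of the linear recursion $x^{k+1}=z^k$ are then the sequences $Z^k\phi+\Omega^k\psi$.

*Step 2: a periodic sequence.* The map $R(x_1,x_2,x_3)=(-x_3,-x_1,-x_2)$ has order six and commutes with $P$ and $\mathcal H_\theta$. Put
$$w=(\mathrm{Id}-Z^mR^{-1})^{-1}e_1,\qquad w'=(\mathrm{Id}-\Omega^mR^{-1})^{-1}e_1,$$
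$$\hat x^k=(Z-\Omega)^{-1}\big(Z^{k+1}w-\Omega^{k+1}w'\big)\qquad(-1\le k\le m).$$
This sequence solves the linear recursion, and substitution shows that
$$
\hat x^{m-1}=R\hat x^{-1},\qquad\hat x^m=R\hat x^0+e_2 .\tag{3.6}
$$

We have $\varepsilon\hat x^0=w-e_1+O(\varepsilon)$, uniformly in $\gamma$. At $\gamma=1/6$, the vector $w$ equals $\frac17(7,1,-2)$, because $Z^m$ maps this vector to $\frac17(2,0,-1)$. Since $R\mathbf 1=-\mathbf 1$, the entry $w_1$ depends on $\gamma$ only through the term $1/(3+3\gamma)$. By the intermediate value theorem, there is $\gamma=\frac16+O(\varepsilon)$ with $\hat x_1^0=0$. Fix this value. Then $\hat x_2^m=1$ by (3.6), and
$$L_f/L=\|\Lambda\|=(32\ln6+o(1))\varepsilon^3<60\varepsilon^3 .$$

*Step 3: it is an orbit.* We claim that every entry of $\hat x^0,\dots,\hat x^{m-1}$ other than $\hat x_1^0$ has modulus at least $1+0.04\varepsilon$. Uniformly for $0\le k\le m$,
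$$
\varepsilon\hat x^k=X(k/m)-\beta^ke_1+O(\varepsilon),\qquad X(s)=\tfrac17\big[2\cdot6^{-s}\mathbf 1+3^{-s}(5,-1,-4)\big].\tag{3.7}
$$
Since $X_3<0$ on $[0,1]$ and $X_2>0$ on $[0,1)$, the claim holds for the third entry, and for the second when $k\le m/2$.

For $k\ge m/2$, the terms containing $\Omega$ are $O(e^{-c/\varepsilon})$. We have $X_2'\le-(\ln2)/21$ on $[0,1]$ and $32(\ln2)/21>1.05$. Hence
$$\hat x_2^{k+1}-\hat x_2^k=\frac{X_2'(k/m)+o(1)}{\varepsilon m}\le-1.05\varepsilon .$$
So $\hat x_2^k\ge1+1.05\varepsilon$ for $m/2\le k<m$.

For the first entry, (3.6) gives $\hat x_1^{-1}=-\hat x_2^{m-1}$. All gradient steps are $O(\varepsilon^2)$, and therefore
$$\hat x_1^1\ge\beta(1+1.05\varepsilon)-O(\varepsilon^2)\ge1+0.04\varepsilon .$$
For $1\le k\le1/\varepsilon$, the increments of this entry are at least $\beta^{1/\varepsilon}-O(\varepsilon)>0$. For $k\ge1/\varepsilon$, we use (3.7) and
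$$X_1(k/m)-\beta^k\ge6^{-k/m}\big(1-(6^{1/m}\beta)^k\big)\ge\tfrac16(1-e^{-1/2}).$$
This proves the claim.

By (3.6), the sequence $\bar x^{k+jm}=R^j\hat x^k$, $0\le k<m$, is thus an orbit of the thresholded recursion with period $6m$. One entry is set to zero at each multiple of $m$. Every comparison with $\theta$ holds with a margin of at least $0.02\varepsilon$.

*Step 4: starting from rest.* Let $k_0=\lceil m/2\rceil$. Perturb $\bar x^k$ at $k=k_0-1$ and $k=k_0$ by $Z^{k-k_0}\phi+\Omega^{k-k_0}\psi$. As long as the thresholding decisions are unchanged, this formula describes the perturbation for $k<m$. For $m\le k<2m$, one must add
$$(Z-\Omega)^{-1}\big(Z^{k-m+1}-\Omega^{k-m+1}\big)v,\qquad v=-e_2e_2^{\mathrm T}\big(Z^{m-k_0}\phi+\Omega^{m-k_0}\psi\big).$$
After $m$ steps and multiplication by $R^{-1}$, the pair $(\phi,\psi)$ becomes $(M_1\phi+M_2\psi,\ M_3\phi+M_4\psi)$. Here $M_2,M_3,M_4=O(e^{-c/\varepsilon})$, and
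$$M_1=R^{-1}Z^{k_0}(\mathrm{Id}-be_2^{\mathrm T})Z^{m-k_0},\qquad b=Z(Z-\Omega)^{-1}e_2=\varepsilon^{-1}e_2+O(1).$$
Since $(\mathrm{Id}-be_2^{\mathrm T})^{-1}=\mathrm{Id}+be_2^{\mathrm T}/(1-b_2)$, we have $M_1^{-1}=O(1)$.

Consequently, $\Psi\mapsto M_1^{-1}(\Psi(M_3\Psi+M_4)-M_2)$ is a contraction of the unit ball of $3\times3$ matrices. Its fixed point $\Psi$ is $O(e^{-c/\varepsilon})$. The subspace $\phi=\Psi\psi$ is invariant, and on it $\psi$ shrinks by a factor $O(e^{-c/\varepsilon})$ every $m$ steps.

On this subspace, the condition $x^{k_0}=x^{k_0-1}$ reads
$$\big[(\mathrm{Id}-Z^{-1})\Psi+\mathrm{Id}-\Omega^{-1}\big]\psi=\bar x^{k_0-1}-\bar x^{k_0}.$$
The matrix is $-\varepsilon(\mathrm{Id}+o(1))$ and the right side is $O(\varepsilon)$, so there is a solution $\psi=O(1)$.

The resulting perturbation is $O(1)$ for $k\le3m/4$, where all entries of $\bar x^k$ have modulus at least $c/\varepsilon$ by (3.7). Afterwards it is $O(e^{-c/\varepsilon})$, both before and after thresholding, and it tends to zero. So no thresholding decision changes. Shifting the index $k_0$ to $1$ completes the proof. ∎

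Table 1 collects the results.

**Table 1.** Extrapolated hard thresholding without a support test.

| $f$ | Parameters | Support | Outcome |
|---|---|---|---|
| nonsmooth | power schedule, $\chi>1$ | settles | rate $O(k^{-\min\{\sigma,r\}})$; the best exponent is $4/7$ |
| nonsmooth | power schedule, $\chi<1$ | may change forever | $F(x^k)$ may have no limit |
| smooth | $L_f/L\le(1-\beta)^3/12$ | settles | $x^k$ converges to a local minimizer |
| smooth | $L_f/L$ up to $60(1-\beta)^3$, $\beta$ near $1$ | may change forever | $x^k$ may approach a cycle |

## 4 Conclusions

Hard thresholding tolerates extrapolation coefficients arbitrarily close to $1$ with no safeguard. For nonsmooth losses, $1-\beta_k$ must dominate the fourth root of the step size, and the optimal rate for power schedules is $k^{-4/7}$. For smooth losses, $1-\beta$ must dominate the cube root of the step size.

The negative results are worst-case statements. We do not claim that the bad initial points have positive measure, and the thresholds for almost every initial point may be different. We also leave open the boundary case $\chi=1$, the best constant between $1/12$ and $60$ in the smooth case, and whether irregular schedules can improve on the exponent $4/7$.
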